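# Kemeny's Constant Counts Traps: A Higher-Order Cheeger Inequality for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The average-reward policy improvement bound of Zhang and Ross (2021) is governed by $\kappa^\star$, the largest Kemeny constant of any policy. We determine what this number measures. Let $H_k$ be the largest $h$ for which the MDP has $k$ disjoint regions, in each of which the agent can remain for $h$ steps in expectation. We prove that
$$\tfrac12\max_{k\ge2}\,(k-1)H_k\;\le\;\kappa^\star-1\;\le\;64\sum_{k\ge2}H_k .$$
The two sides differ by at most a logarithm of the number of states, and this gap cannot be closed. The main step is a higher-order Cheeger inequality for arbitrary irreducible chains: $2k$ eigenvalues within $\epsilon$ of $1$ yield $k$ disjoint regions that hold the chain for $1/(64\epsilon)$ steps. It requires no reversibility and loses no logarithm. For reversible chains we also characterize Kemeny's constant up to absolute constants.

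## 1. Introduction

A Reinforcement Learning (RL) agent in a continuing task is scored by its long-run average reward. With no discount factor available, a guarantee must take its time scale from the dynamics. Zhang and Ross (2021) chose Kemeny's constant, the expected time to reach a target drawn from the stationary distribution. Their policy improvement bound, and the penalty in their policy iteration scheme, depend on its maximum $\kappa^\star$ over all policies. Later trust region methods use the same constant (Ma et al., 2021; Agnihotri et al., 2024).

Zhang and Ross interpret $\kappa^\star$ as a measure of mixing. However, the mixing time determines it only up to a factor of the number of states. The definition is also hard to use, since it involves the stationary distribution or the complex spectrum of every policy. In this paper we ask: *what must an MDP look like for $\kappa^\star$ to be large?*

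One possible cause is a large number of disjoint regions in which the agent can linger. We call such regions traps, and we show that they are the only cause. To do so we must construct traps from eigenvalues. The known higher-order Cheeger inequalities (Lee et al., 2014; Louis et al., 2012) do this for reversible chains, but the chains induced by policies are generally not reversible.

Our contributions are the following:

- We prove a higher-order Cheeger inequality for holding times that has absolute constants and needs no reversibility (Theorem 1). We also give a two-sided version (Theorem 4).
- We deduce that traps determine $\kappa^\star$ up to a logarithmic factor, which is optimal (Theorem 2 and Proposition 2).
- For reversible chains, we show that the logarithmic loss in the classical inequality disappears on summing over the spectrum (Theorem 3).

## 2. Preliminaries

Consider a Markov Decision Process (MDP) with a finite action space and a state space $\mathcal S$ of size $n\ge2$. A stationary policy $\pi$ has transition matrix $P_\pi$ and stationary distribution $d_\pi$. We use the assumption of Zhang and Ross, without aperiodicity.

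**Assumption 1.** $P_\pi$ is irreducible for every stationary policy $\pi$.

**Kemeny's Constant.** Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $I-P_\pi$, with algebraic multiplicity, ordered so that $0=\alpha_1<|\alpha_2|\le\dots\le|\alpha_n|$. Their real parts are nonnegative. Let $m(s,s')$ be the expected time to reach $s'$ from $s$, with $m(s,s)=0$. Kemeny's constant has two classical expressions (see Hunter, 2012):
$$\kappa^\pi-1=\sum_{s,s'}d_\pi(s)d_\pi(s')\,m(s,s')=\sum_{j\ge2}\frac1{\alpha_j}.\tag{1}$$
We write $\kappa^\star=\max_\pi\kappa^\pi$.

**Traps.** For nonempty $B\subseteq\mathcal S$, let $T_B$ be the first time at which the state is outside $B$. The *holding time* of $B$ is
$$H^\pi(B)=\max_{s\in B}\mathbb E^\pi_s[T_B],\qquad H(B)=\max_\pi H^\pi(B).$$
The *trap profile* of the MDP is
$$H_k=\max_{B_1,\dots,B_k\text{ disjoint}}\ \min_i H(B_i),\qquad 1\le k\le n .$$
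Thus $\infty=H_1>H_2\ge\dots\ge H_n\ge1$. Define $H_k^\pi$ in the same way for a single policy. Then $N^\pi(h)=\#\{k:H_k^\pi\ge h\}$ is the largest number of disjoint sets with holding time at least $h$ under $\pi$.

The quantity $H^\pi(B)$ depends only on the actions taken inside $B$. Policies for disjoint sets can therefore be spliced into one, which gives
$$H_k=\max_\pi H_k^\pi .\tag{2}$$

We write $a\asymp b$ for equality up to absolute constant factors. Proofs omitted from the main text appear in the supplementary material.

## 3. Mixing Time Bounds for Kemeny's Constant

Zhang and Ross (2021, Appendix C) bound $\kappa^\pi-1$ by $n-1$ times the relaxation time. To see how much this can lose, consider two chains that jump to a uniformly random state with probability $\epsilon$. Otherwise, the first stays where it is, and the second moves uniformly within its current half of $\mathcal S$. Both have relaxation time $1/\epsilon$. Yet $\kappa-1$ equals $(n-1)/\epsilon$ for the first and $n-2+1/\epsilon$ for the second.

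The first chain has $n$ long-lived traps and the second has two. Mixing cannot distinguish these cases, because two traps already prevent it. The sensitivity of the stationary distribution is likewise controlled by $H_2$ alone.

**Proposition 1.** *For any two stationary policies,*
$$D_{\rm TV}(d_{\pi'}\,\|\,d_\pi)\le H_2\ \mathbb E_{s\sim d_\pi}\big[D_{\rm TV}(\pi'\,\|\,\pi)[s]\big].$$

This is Lemma 3 of Zhang and Ross with $H_2$ in place of $\kappa^\star-1$. It restates a known perturbation bound (Seneta, 1993; Dai and Gluzman, 2021) in terms of traps.

To understand $\kappa^\star$ we need the rest of the profile. One could apply the reversible theory to the symmetrization of $P_\pi$, which has the same conductances. That gives $k$ sets with holding times of order $(|\alpha_{4k}|\log k)^{-1/2}$. The square root is too large a loss for the sum in (1), so we take a different route.

## 4. Main Results

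### 4.1 Trap Counting Theorem

Fix a policy $\pi$. An eigenfunction with small $|\alpha_j|$ changes slowly in expectation. This need not confine the trajectory, since large fluctuations can cancel. They cannot cancel if the chain starts where the function is extreme. To use many functions at once, we choose coordinates in which many states are extreme.

**Lemma 1** (John, 1948; Kiefer and Wolfowitz, 1960). *Let $E$ be a $k$-dimensional space of real or complex functions on $\mathcal S$. There are a basis $\phi_1,\dots,\phi_k$ of $E$ and weights $w_s\ge0$ with the following properties. The vectors $\phi(s)=(\phi_1(s),\dots,\phi_k(s))^T$ satisfy $\|\phi(s)\|_2\le1$, with equality whenever $w_s>0$, and*
$$\sum_s w_s\,\phi(s)\phi(s)^*=I,\qquad \sum_s w_s=k.\tag{3}$$

For $t>0$ and $\gamma=t/(1+t)$, define the discounted visitation matrix
$$K=\big(I+t(I-P_\pi)\big)^{-1}=(1-\gamma)\sum_{i\ge0}\gamma^iP_\pi^i .\tag{4}$$
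This matrix is stochastic. Algorithm 1 uses it to grow a region around each extreme state.

> **Algorithm 1: Trap Extraction**
>
> **Input:** a space $E$ and a time scale $t>0$.
> 1. Take $\phi$ and $w$ from Lemma 1.
> 2. For each $s$ with $w_s>0$, set
> $$g_s(y)=\phi(s)^*\phi(y),\qquad x_s=K(1-\operatorname{Re}g_s),\qquad e_s=x_s(s),$$
> and let $B_s=\{y:x_s(y)\le2e_s\}$.
> 3. Scan these states in nondecreasing order of $e_s$. Keep $B_s$ if it is disjoint from every set kept so far.

**Lemma 2.** *Algorithm 1 returns at least $k-16\sum_s w_se_s$ disjoint sets, each with holding time at least $t/2$ under $\pi$.*

When $E$ is invariant under $P_\pi$, the sum in Lemma 2 is the real part of a trace. It therefore depends only on eigenvalues, however far the eigenvectors are from being orthogonal.

**Theorem 1.** *For every stationary policy $\pi$ and every $h>0$,*
$$N^\pi(h)\ \ge\ \sum_{j=1}^n\big(1-32h|\alpha_j|\big)_+ .\tag{5}$$
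*In particular,*
$$H_k^\pi\ge\frac1{64|\alpha_{2k}|}\quad(2k\le n),\qquad\qquad H_k^\pi\ge\frac1{32k|\alpha_k|}\quad(2\le k\le n).$$

*Proof.* Let $\ell\ge1$ be the number of positive terms in (5). By Schur triangularization, $I-P_\pi$ has an $\ell$-dimensional complex invariant subspace $E$ on which its eigenvalues are $\alpha_1,\dots,\alpha_\ell$. Run Algorithm 1 on $E$ with $t=2h$.

Since $E$ is invariant under $K$, we have $(K\phi)(y)=A\phi(y)$ for a matrix $A$ with eigenvalues $(1+t\alpha_j)^{-1}$, $j\le\ell$. Hence $e_s=1-\operatorname{Re}\phi(s)^*A\phi(s)$, and (3) gives
$$\sum_sw_se_s=\ell-\operatorname{Re}\operatorname{tr}A=\sum_{j\le\ell}\operatorname{Re}\frac{t\alpha_j}{1+t\alpha_j}\le t\sum_{j\le\ell}|\alpha_j| .$$
The last step uses $|1+t\alpha_j|\ge1$. Lemma 2 now yields (5).

At $h=1/(64|\alpha_{2k}|)$, each of the first $2k$ terms of (5) is at least $1/2$. At $h=1/(32k|\alpha_k|)$, the first $k$ terms sum to at least $k-(k-1)/k>k-1$, and $N^\pi(h)$ is an integer. ∎

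### 4.2 Kemeny's Constant from the Trap Profile

Theorem 1 extracts traps from a large Kemeny constant. The next lemma gives the opposite direction.

**Lemma 3.** *For $k\ge2$ disjoint nonempty sets $B_1,\dots,B_k$,*
$$\sum_i\big(1-d_\pi(B_i)\big)H^\pi(B_i)\le2(\kappa^\pi-1).$$

Together, the two results answer our question.

**Theorem 2.** *Let $\Theta=\max_{k\ge2}(k-1)H_k$. Then*
$$\frac{\Theta}{2}\ \le\ \kappa^\star-1\ \le\ 64\sum_{k=2}^nH_k\ \le\ 64(1+\ln n)\,\Theta .$$

*Proof.* For the first inequality, apply Lemma 3 to a policy and sets attaining (2), and use $\sum_i(1-d_\pi(B_i))\ge k-1$.

For the second, integrate (5), whose term $j=1$ equals $1$. For every $\pi$,
$$\sum_{k\ge2}H_k\ \ge\ \sum_{k\ge2}H_k^\pi=\int_0^\infty\big(N^\pi(h)-1\big)\,dh\ \ge\ \sum_{j\ge2}\frac1{64|\alpha_j|}\ \ge\ \frac{\kappa^\pi-1}{64}.$$

The third follows from $H_k\le\Theta/(k-1)$. ∎

Up to a logarithm, $\kappa^\star$ is thus a number of disjoint traps multiplied by their holding time. By Proposition 1, the policy improvement bound needs only $H_2$. Using $\kappa^\star$ enlarges its penalty by roughly $\Theta/H_2$, the effective number of traps.

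### 4.3 Reversible Policies

Suppose that $P_\pi$ is reversible, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(d_\pi)$. Define
$$\Lambda(B)=\min_{v\ne0,\ \operatorname{supp}v\subseteq B}\frac{\langle v,(I-P_\pi)v\rangle}{\langle v,v\rangle},\qquad \Lambda_k=\min_{B_1,\dots,B_k\text{ disjoint}}\ \max_i\Lambda(B_i).$$
The reciprocal of the Dirichlet eigenvalue $\Lambda(B)$ is the mean exit time from a quasi-stationary start. It is at most $H^\pi(B)$, so this is a stricter notion of a trap.

Lee et al. (2014) bound $\Lambda_k$ by $\alpha_{2k}$ times a power of $\log k$. Some such loss is necessary: on the hypercube of dimension $2k$, the logarithmic Sobolev inequality gives $\Lambda_k\ge c\,\alpha_{2k}\log k$. Nevertheless, the loss vanishes in the sum (1).

**Theorem 3.** *If $P_\pi$ is reversible, then*
$$\frac12\sum_{k=2}^n\frac1{\Lambda_k}\ \le\ \kappa^\pi-1\ \le\ 256\sum_{k=2}^n\frac1{\Lambda_k}.$$

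## 5. Consequences for the Critic

Average-reward actor-critic methods fit the bias function by reducing temporal difference (TD) errors. If the critic differs from the true bias by $V$, its expected TD error at the true average reward is $P_\pi V-V$. Traps correspond to directions in which this signal is weak.

For $k\ge2$, let $\beta_k^\pi$ be the supremum of those $\beta$ for which some $k$-dimensional space of real functions satisfies
$$\|V-P_\pi V\|_\infty\le\|V\|_\infty/\beta\quad\text{for every $V$ in the space.}$$
With these numbers in place of eigenvalues, the Cheeger inequality becomes two-sided.

**Theorem 4.** *For $2\le k\le n$ we have $H_k^\pi\le16\beta_k^\pi$. If also $2k\le n$, then $H_k^\pi\ge\beta^\pi_{2k}/64$.*

The proof also limits the accuracy of features chosen without knowledge of the reward.

**Corollary 1.** *Let $2\le k\le n$, and let $F$ be a space of real functions that contains the constants and has dimension less than $k$. There is a reward $r:\mathcal S\to[-1,1]$ whose bias function under $\pi$ has sup-norm distance at least $H_k^\pi/16$ from $F$.*

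Combine this with (2) and Theorem 2. For some policy and some $k$, every $k$-dimensional such space has worst-case error at least $(\kappa^\star-1)/(1024\,k(1+\ln n))$.

## 6. Examples

### 6.1 The Logarithmic Gap Is Necessary

**Proposition 2.** *For every square $n\ge4$, there are two single-action MDPs with $H_k\asymp n/k$ for all $2\le k\le n$. One has $\kappa^\star=n$, and the other has $\kappa^\star\asymp n\log n$.*

The examples are a directed cycle and a two-dimensional torus. The cycle attains the lower bound of Theorem 2 exactly, and the torus attains the upper bound up to a constant. Knowing the entire profile up to constants therefore cannot determine $\kappa^\star$ more precisely.

### 6.2 A Controlled Walk with Resets

Let $\mathcal S=\{-L,\dots,L\}^D$ and fix $p_0>0$. Each action is a probability vector $(p_1,\dots,p_D)$ with all $p_i\ge p_0$. The agent picks coordinate $i$ with probability $p_i$ and changes it by $\pm1$ with equal probabilities. On leaving the box it is reset to the origin.

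Policies in this MDP are generally nonreversible, and their stationary distributions have no useful closed form. A bound of the form $n$ times the relaxation time is at best of order $n^{1+2/D}$. Theorem 2 gives more.

**Proposition 3.** *With constants depending only on $D$ and $p_0$, this MDP has $\kappa^\star=O(n\log n)$ for $D=2$ and $\kappa^\star=O(n)$ for $D\ge3$.*

Every MDP has $\kappa^\star\ge(n+1)/2$, so the second bound has the optimal order.

## 7. Related Work

Hunter (2012) surveys Kemeny's constant, and Ortner (2024) connects it to the bias function. Dai and Gluzman (2021) use a smaller ergodicity coefficient in policy improvement bounds. Mixing times have been characterized by hitting times of large sets (Aldous et al., 1997; Oliveira, 2012; Peres and Sousi, 2015). Those results correspond to the single entry $H_2$ of the trap profile.

Our closest predecessors are the higher-order Cheeger inequalities of Lee et al. (2014) and Louis et al. (2012); see also Miclo (2015). We share their use of a spectral embedding. Theorem 1 removes reversibility and the logarithm by measuring a trap from its best starting state, and it does not improve their conductance bounds. Theorem 3 uses Dirichlet eigenvalues, as Lee et al. do, and removes the logarithm on average. For nonreversible chains, Mehta and Schulman (2020) compare the spectral gap with edge expansion, and Lau et al. (2023) work with reweighted eigenvalues.

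Locating metastable states at extreme points of an eigenvector embedding is an idea of Deuflhard and Weber (2005) and Gaveau and Schulman (2006). Their analyses concern a cluster of slow eigenvalues separated from the rest, whereas we assume no separation. Bounding a single eigenfunction by an exit time underlies the landscape function of Filoche and Mayboroda (2012). The rank argument in Lemma 2 follows Dvoretzky and Rogers (1950), and its greedy selection is that of the Vitali covering lemma.

## 8. Conclusion

We have shown that the worst-case Kemeny constant of an MDP is determined, up to an unavoidable logarithm, by how many disjoint traps the MDP has and how long they hold the agent. It can therefore be bounded by exit-time estimates alone.

The characterization does not provide an efficient search over policies. Without Assumption 1, even deciding whether $H_2$ is infinite is NP-hard (Tsitsiklis, 2007). We leave open whether the factor $k$ in the last bound of Theorem 1 can be replaced by a constant.

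---

# Supplementary Materials

## A. Proofs

When the policy is fixed we write $P$ and $d$ for $P_\pi$ and $d_\pi$.

We use the following drift bound. Suppose that $x\ge b$ outside $B$ and $Px\le x+\epsilon$ on $B$, where $\epsilon>0$. Then, for $s\in B$,
$$\mathbb E_s[T_B]\ge\frac{b-x(s)}{\epsilon}.\tag{6}$$
Indeed, if the left side is finite, optional stopping gives $b\le\mathbb E_s[x(s_{T_B})]\le x(s)+\epsilon\,\mathbb E_s[T_B]$.

### A.1 Proof of Proposition 1

Let $A$ be a nonempty proper subset of $\mathcal S$, and let $p=d_{\pi'}(A)\in(0,1)$. Let $V$ solve $(I-P_{\pi'})V=\mathbf 1_A-p$. Put $\Delta=\max V-\min V>0$ and $c=\min V+p\Delta$.

Apply (6) to $V$ on $\{V<c\}$ with $\epsilon=p$, starting from a minimizer of $V$. Apply it also to $-V$ on $\{V>c\}$ with $\epsilon=1-p$, starting from a maximizer. Both sets have holding time at least $\Delta$ under $\pi'$, so $\Delta\le H_2$. Therefore
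$$d_\pi(A)-d_{\pi'}(A)=d_\pi^T(P_\pi-P_{\pi'})V\le H_2\ \mathbb E_{s\sim d_\pi}\big[D_{\rm TV}(\pi'\,\|\,\pi)[s]\big].$$
Maximizing over $A$ proves the claim. ∎

### A.2 Proof of Lemma 1

Take any basis of $E$, with evaluation vectors $\psi(s)$. Choose $w\ge0$ with $\sum_sw_s=k$ to maximize the determinant of $\Sigma=\sum_sw_s\psi(s)\psi(s)^*$. The vectors $\psi(s)$ span, so the maximum is positive. Then $\phi=\Sigma^{-1/2}\psi$ satisfies (3).

Move $w$ toward the weight vector with all its mass at $s$. The derivative of $\log\det\Sigma$ in this direction is $k\|\phi(s)\|_2^2-k$, and it must be nonpositive. Hence $\|\phi(s)\|_2\le1$. Taking the trace in (3) gives $\sum_sw_s\|\phi(s)\|_2^2=\sum_sw_s$, which forces equality wherever $w_s>0$. ∎

### A.3 Proof of Lemma 2

**Each set is a trap.** Since $|g_s|\le1$, we have $x_s\ge0$ and $s\in B_s$. By (4),
$$x_s+t(x_s-Px_s)=1-\operatorname{Re}g_s\ge0 .$$
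Thus $Px_s\le x_s+2e_s/t$ on $B_s$. If $e_s>0$, then (6) with $b=2e_s$ gives $\mathbb E_s[T_{B_s}]\ge t/2$. If $e_s=0$, then $Px_s=0$ on $B_s=\{x_s=0\}$, so the chain never leaves $B_s$.

**Intersecting sets have nearby centers.** If $w_s>0$, then for every $y$,
$$\|\phi(y)-\phi(s)\|_2^2\le2\big(1-\operatorname{Re}g_s(y)\big).$$
Suppose that $z\in B_s\cap B_{s'}$, and draw $Y$ from $K(z,\cdot)$. Then
$$\begin{aligned}\|\phi(s)-\phi(s')\|_2^2&\le2\,\mathbb E\|\phi(Y)-\phi(s)\|_2^2+2\,\mathbb E\|\phi(Y)-\phi(s')\|_2^2\\&\le4x_s(z)+4x_{s'}(z)\\&\le8(e_s+e_{s'}).\end{aligned}\tag{7}$$

**Many sets are kept.** Suppose that $q$ sets are kept. Let $Q$ be the orthogonal projection onto the orthogonal complement of their centers $\phi(s')$. Its rank is at least $k-q$.

For every $s$ with $w_s>0$, the set $B_s$ meets some kept set $B_{s'}$ with $e_{s'}\le e_s$, possibly with $s'=s$. By (7),
$$\|Q\phi(s)\|_2^2=\|Q(\phi(s)-\phi(s'))\|_2^2\le16e_s .$$
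Finally, (3) gives
$$k-q\le\operatorname{tr}Q=\sum_sw_s\|Q\phi(s)\|_2^2\le16\sum_sw_se_s.\qquad∎$$

### A.4 Proof of Lemma 3

We use a standard identity for irreducible chains (Aldous and Fill, 2002, Chapter 2). Starting from $y$, the expected number of visits to $y$ before hitting $z\ne y$, counting time zero, is $d(y)(m(y,z)+m(z,y))$.

If $y\in B_i$ and $z\notin B_i$, this bounds the expected number of visits to $y$ before $T_{B_i}$, from any start. Summing over $y$ gives
$$H^\pi(B_i)\le\sum_{y\in B_i}d(y)\big(m(y,z)+m(z,y)\big).$$
Multiply by $d(z)$, and sum over $z\notin B_i$ and over $i$. Each ordered pair $(y,z)$ occurs at most once. By (1), the right side sums to at most $2(\kappa^\pi-1)$. ∎

### A.5 Proof of Theorem 3

Norms in this proof are those of $L^2(d)$. The eigenvalues $\alpha_j$ are real.

**Lower bound.** Take disjointly supported functions $v_1,\dots,v_k$ with Rayleigh quotients at most $\Lambda_k$, and let $v=\sum_ic_iv_i$. For any states $y,z$, at most two of the differences $v_i(y)-v_i(z)$ are nonzero. Hence
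$$(v(y)-v(z))^2\le2\sum_ic_i^2(v_i(y)-v_i(z))^2 .$$
Summing against $d(y)P(y,z)/2$ shows that $v$ has Rayleigh quotient at most $2\Lambda_k$. The min-max principle gives $\alpha_k\le2\Lambda_k$, and the bound follows from (1).

**A random family of disjoint sets.** Fix $t>0$. The matrix $K$ of (4) is self-adjoint. For each state $y$, put
$$a_y=K^2(y,y)\in(0,1],\qquad f_y=K(\cdot,y)/a_y,\qquad u_y=Kf_y .$$
Self-adjointness gives
$$\|f_y\|^2=\langle1,f_y\rangle=\frac{d(y)}{a_y},\qquad\langle u_y,f_y\rangle=\frac{d(y)K^3(y,y)}{a_y^2}.\tag{8}$$

Form a random set $R$ by including each $y$ independently with probability $a_y/8$. For $y\in R$, let
$$W_y=u_y-\sum_{z\in R\setminus\{y\}}u_z,\qquad B_y=\{W_y>0\},\qquad v_y=(W_y)_+ .$$
The sets $B_y$ are disjoint, because all the $u_z$ are nonnegative.

We have $(I+t(I-P))W_y\le f_y$. Since $v_y\ge W_y$, with equality on $B_y$, it follows that $(I+t(I-P))v_y\le f_y$ on $B_y$. If $B_y$ is nonempty, pairing with $v_y$ gives
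$$(1+t\Lambda(B_y))\|v_y\|^2\le\|v_y\|\,\|f_y\|.$$
Therefore
$$\frac1{1+t\Lambda(B_y)}\ge\frac{\|v_y\|}{\|f_y\|}\ge\frac{\langle W_y,f_y\rangle}{\|f_y\|^2}.\tag{9}$$
With the convention $\Lambda(\emptyset)=\infty$, this also holds when $B_y$ is empty.

Conditionally on $y\in R$, the function subtracted in $W_y$ has expectation at most $\frac18\sum_zK^2(\cdot,z)=\frac18$. By (8), the right side of (9) then has conditional expectation at least $K^3(y,y)/a_y-\frac18$. Consequently,
$$\mathbb E\sum_{y\in R}\Big(\frac1{1+t\Lambda(B_y)}-\frac18\Big)\ge\frac18\Big(\operatorname{tr}K^3-\frac14\operatorname{tr}K^2\Big).$$
Each summand is at most $1$, and is positive only if $\Lambda(B_y)<7/t$. We conclude that
$$\#\{k:\Lambda_k\le7/t\}\ \ge\ \frac18\sum_{j=1}^n\Big(\frac1{(1+t\alpha_j)^3}-\frac1{4(1+t\alpha_j)^2}\Big).\tag{10}$$

**Upper bound.** Let $\psi$ be an eigenfunction for $\alpha_2$. On $\{\psi>0\}$ we have $(I-P)\psi_+\le\alpha_2\psi_+$, and the same holds for $-\psi$. Hence $\Lambda_2\le\alpha_2$.

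Integrate (10) over $0<t\le1/\alpha_2$. The integral of the left side is at most
$$\frac1{\alpha_2}+7\sum_{k\ge2}\frac1{\Lambda_k}\le8\sum_{k\ge2}\frac1{\Lambda_k}.$$
On the right, the term $j=1$ is positive. For $j\ge2$, put $\zeta=(1+\alpha_j/\alpha_2)^{-1}\le\frac12$. The $j$th term integrates to
$$\frac{1-\zeta^2}{2\alpha_j}-\frac{1-\zeta}{4\alpha_j}=\frac{1+\zeta-2\zeta^2}{4\alpha_j}\ge\frac1{4\alpha_j}.$$
Thus $8\sum_{k\ge2}1/\Lambda_k\ge(\kappa^\pi-1)/32$. ∎

### A.6 Proof of Theorem 4 and Corollary 1

We use the identity $I-K=tK(I-P)=t(I-P)K$.

**From a subspace to traps.** Let $E$ be a real space of dimension $2k$ on which $\|(I-P)V\|_\infty\le\|V\|_\infty/\beta$. Run Algorithm 1 with $t=\beta/32$. Each $g_s$ belongs to $E$ and satisfies $\|g_s\|_\infty=g_s(s)=1$. Hence
$$e_s=\big((I-K)g_s\big)(s)\le t/\beta=1/32 .$$
Lemma 2 returns at least $2k-16\cdot2k/32=k$ sets with holding time at least $\beta/64$.

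**From traps to a subspace.** Let $h=H_k^\pi$ be attained by $B_1,\dots,B_k$, with best starting states $s_1,\dots,s_k$. Put $f_i(s)=\mathbb E_s[T_{B_i}]/H^\pi(B_i)$. These functions take values in $[0,1]$ and have disjoint supports. They satisfy $f_i(s_i)=1$, and $(I-P)f_i\le1/h$ everywhere.

With $t=h/4$, the identity above and $\sum_jf_j\le1$ give
$$Kf_i(s_i)\ge\tfrac34,\qquad\sum_{j\ne i}Kf_j(s_i)\le\tfrac14 .\tag{11}$$
Let $f=\sum_ic_if_i$ with $\max_i|c_i|=1$. By (11), $\|Kf\|_\infty\ge\frac12$. On the other hand,
$$\|(I-P)Kf\|_\infty=\|f-Kf\|_\infty/t\le8/h .$$
The functions $Kf_i$ therefore span a $k$-dimensional space, which shows that $\beta_k^\pi\ge h/16$.

**The corollary.** Since $\dim F<k$, there is $b\in\mathbb R^k$ with $\|b\|_1=1$ and $\sum_ib_iU(s_i)=0$ for all $U\in F$. Choose $c_i\in\{-1,1\}$ with $c_ib_i=|b_i|$. With $f=\sum_ic_if_i$, set $V=(h/8)Kf$ and $r=(I-P)V$.

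Then $|r|\le1$, the average reward is zero, and the bias equals $V$ up to a constant. By (11), $c_iV(s_i)\ge h/16$ for every $i$. Hence, for every $U\in F$,
$$\|V-U\|_\infty\ge\sum_ib_i(V-U)(s_i)\ge h/16.\qquad∎$$

### A.7 Proof of Proposition 2

**The cycle.** On $\mathbb Z_n$, stay in place or advance by one, each with probability $1/2$. Then $m(s,s+j)=2j$ for $0\le j<n$, so $\kappa^\star=n$ by (1). The holding time of a proper subset is twice the number of states in its longest arc. Thus $H_k=2\lfloor n/k\rfloor$ for $k\ge2$. At $k=n$, the lower bound of Theorem 2 is an equality.

**The torus.** Take the lazy simple random walk on $\mathbb Z_L^2$, with $n=L^2$. Its eigenfunctions are the characters, indexed by integer points $\xi\in(-L/2,L/2]^2$. The corresponding eigenvalues of $I-P$ are
$$\tfrac12-\tfrac14\cos(2\pi\xi_1/L)-\tfrac14\cos(2\pi\xi_2/L)\asymp\|\xi\|_2^2/n .$$
They lie in $[0,1]$, and counting lattice points gives $\alpha_j\asymp j/n$ for $j\ge2$. By (1), $\kappa^\star\asymp n\log n$. Theorem 1, together with $H_k\ge1$, gives $H_k\ge cn/k$.

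For the opposite bound, the Fourier expansion gives
$$P^i(s,s')\le\frac1n\sum_j(1-\alpha_j)^i\le\frac1n+\frac Ci .$$
Among $k\ge2$ disjoint sets, some set $B$ has $|B|\le n/k\le n/2$. From any start, the walk is outside $B$ at time $i=\lceil4C|B|\rceil$ with probability at least $1/4$. Hence $H(B)\le4i=O(n/k)$. ∎

### A.8 Proof of Proposition 3

We use the discrete Aleksandrov maximum principle (Lawler, 1982; Kuo and Trudinger, 1990) in the following form. Consider a walk on $\mathbb Z^D$ that moves from $s$ by $\pm1$ in coordinate $i$ with probability $p_i(s)/2$ each, where all $p_i(s)\ge p_0$. There is $C_0=C_0(D,p_0)\ge1$ such that, for every finite set $B$ and every $R\ge1$, the expected number of visits to $B$ before the walk reaches Euclidean distance $R$ from its start is at most $C_0R|B|^{1/D}$.

Fix a policy and a nonempty set $B\subset\mathcal S$ that avoids the origin. Extend the policy arbitrarily to $\mathbb Z^D$. A reset exits $B$, and so does a step outside the box. Thus $T_B$ has the same law in the MDP as for the walk on $\mathbb Z^D$.

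Put $R=2C_0|B|^{1/D}$, and let $\sigma$ be the first time at which the walk is at distance at least $R$ from its start. The maximum principle gives $\mathbb E[T_B\wedge\sigma]\le R^2/2$. Since $\|s_i-s_0\|_2^2-i$ is a martingale,
$$R^2\Pr(\sigma\le T_B)\le\mathbb E[T_B\wedge\sigma]\le R^2/2 .$$
The strong Markov property at $\sigma$ now gives $H^\pi(B)\le R^2/2+H^\pi(B)/2$. Hence $H(B)\le4C_0^2|B|^{2/D}$.

Among $k\ge2$ disjoint sets, at least $k-1$ avoid the origin, and one of those has at most $n/(k-1)$ states. By Theorem 2,
$$\kappa^\star-1\le256\,C_0^2\sum_{j=1}^{n-1}(n/j)^{2/D}.$$
This is $O(n\log n)$ for $D=2$ and $O(n)$ for $D\ge3$. ∎
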